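# AN AREA ARGUMENT FOR CONDITIONAL GRADIENT SLIDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main convergence theorem of Lan and Zhou for the conditional gradient sliding (CGS) method. The hardest part of that theorem bounds the number of conditional gradient steps needed to make the Wolfe gap of a projection subproblem small. Earlier proofs first establish a convergence rate for the objective values and then convert it into a bound on the gap. We need neither stage. Consecutive iterates determine triangles whose areas have a common lower bound, and these triangles fit in the unit square without overlapping. The two estimates for the outer iterations follow from a single potential function. The algorithm and the hypotheses are unchanged, and the constant 6 in the inner iteration bound becomes 4. The optimal oracle complexities for smooth and strongly convex problems follow.

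**Keywords:** convex programming, complexity, conditional gradient sliding, Frank-Wolfe method, Wolfe gap

**AMS subject classification:** 90C25, 90C06, 49M37

## 1. Introduction.

The conditional gradient (CndG) method of Frank and Wolfe [4] minimizes a convex function without projecting onto the feasible set. It applies to the problem

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is compact and convex, and $f$ is convex and differentiable with

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\quad\forall x,y\in X.\tag{1.2}$$

Each step calls a first-order (FO) oracle for $f$ and a linear optimization (LO) oracle for $X$. After $\mathcal O(1/\epsilon)$ steps the method reaches an $\epsilon$-solution, that is, a point $\bar x\in X$ with $f(\bar x)-f^*\le\epsilon$. In high dimension this order of LO calls is optimal [7, 8], whereas the optimal order of FO calls is $1/\sqrt\epsilon$ [11].

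Lan and Zhou [9] attained both orders with their conditional gradient sliding (CGS) method. It runs Nesterov's accelerated method and replaces each projection by CndG steps on a quadratic, stopping once the Wolfe gap meets a tolerance. Their main result [9, Theorem 2.2] has three parts. Parts a) and b) bound the error of the outer iterates, and part c) bounds the number of inner iterations.

The difficulty in part c) is that the Wolfe gap need not decrease from one step to the next. The proofs known to us deal with this in two stages. In [9], auxiliary stepsizes and a lemma on recurrences give an $\mathcal O(1/t)$ rate for the objective values, and this rate is inserted into a weighted summation by parts of the gaps (see also Freund and Grigas [5]). Ouyang and Squires [12, Lemma 3.1] and, in 2026, Takahashi [13, Theorem 2.1] follow the same route.

The shortest earlier argument we know is that of Clarkson [3], variants of which appear in [2, 6, 7]. It bounds the progress of a step, allowing for steps truncated at length one, and solves the resulting recurrence to obtain the $\mathcal O(1/t)$ rate. It then shows that a second block of iterations cannot all have large gaps, because too little objective error remains. There are also one-stage primal-dual analyses, such as the one presented by Martínez-Rubio and Pokutta [10]. These control the difference between the current value and an accumulated lower bound, which is not the quantity tested by CGS.

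The proof given here rests on three observations. Firstly, an inner step decreases the quadratic by at least a fixed multiple of the *product of two consecutive Wolfe gaps*, whether or not the step is truncated. Secondly, this inequality is a lower bound on the area of a triangle in the unit square, so part c) follows by adding areas. No convergence rate, recurrence, auxiliary stepsize, or division of the run into blocks is involved. Thirdly, parts a) and b) are one estimate with two values of a constant.

We have not seen the first two observations in earlier work. The third only streamlines a standard argument: the one-step inequality for the outer iterations is the one in [9], which we derive again, and the use of a potential function is classical (see Bansal and Gupta [1]). Clarkson's two-stage argument also yields the constant 4, up to rounding, so our contribution is the proof and not the constant.

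Section 2 states the method, proves the theorem, and derives the complexity bounds for smooth and strongly convex problems. Section 3 contains concluding remarks.

**1.1. Notation and terminology.** As in [9], the norm $\|\cdot\|$ is induced by the inner product $\langle\cdot,\cdot\rangle$. We write $x^*$ for an arbitrary solution of (1.1) and $D_X:=\max_{x,y\in X}\|x-y\|$. We take $L>0$ and exclude the trivial case $D_X=0$. With $l_f(x;y):=f(x)+\langle f'(x),y-x\rangle$, convexity and (1.2) give the usual inequalities

$$l_f(x;y)\le f(y)\le l_f(x;y)+\frac L2\|y-x\|^2,\quad\forall x,y\in X.\tag{1.3}$$

No other result is quoted in the proofs.

## 2. The conditional gradient sliding method.

Subsection 2.1 contains the main theorem and its consequences for smooth problems. Subsection 2.2 treats strongly convex problems. The algorithms and parameter choices in both are those of Lan and Zhou [9].

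### 2.1. Smooth convex optimization.

We begin by recalling the method.

---

**Algorithm 1** The CGS method of [9]

**Input:** $x_0\in X$, an iteration limit $N$, and parameters $\beta_k>0$, $\gamma_k\in[0,1]$, $\eta_k\ge0$.

Set $y_0=x_0$. For $k=1,\dots,N$, compute

$$\begin{aligned}
z_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1},\\
x_k&=\mathrm{CndG}(f'(z_k),x_{k-1},\beta_k,\eta_k),\\
y_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_k.
\end{aligned}$$

**Output:** $y_N$.

**Procedure** $\mathrm{CndG}(g,u,\beta,\eta)$. Let $\phi(x):=\langle g,x\rangle+\frac\beta2\|x-u\|^2$, $u_1=u$ and $t=1$.

1. Obtain $v_t\in\mathrm{Argmin}_{x\in X}\langle\phi'(u_t),x\rangle$ from the LO oracle, and form the Wolfe gap
$$V_t:=\langle\phi'(u_t),u_t-v_t\rangle=\max_{x\in X}\langle\phi'(u_t),u_t-x\rangle.\tag{2.1}$$
2. If $V_t\le\eta$, return $u_t$.
3. Set $u_{t+1}=u_t+\alpha_t(v_t-u_t)$, where
$$\alpha_t=\min\left\{1,\frac{V_t}{\beta\|v_t-u_t\|^2}\right\}.\tag{2.2}$$
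Increase $t$ by one and go to step 1.

---

Following [9], we count an *inner iteration* each time $t$ increases, and an *outer iteration* for each value of $k$. An outer iteration makes one FO call, and its number of LO calls is one more than its number of inner iterations. All iterates lie in $X$. In step 3 we have $V_t>0$, so $v_t\ne u_t$ and (2.2) is well defined.

The only lemma we need concerns a single inner iteration.

**Lemma 2.1.** *Every inner iteration of the CndG procedure satisfies*

$$\phi(u_t)-\phi(u_{t+1})\ge\frac{V_tV_{t+1}}{2\beta D_X^2}.\tag{2.3}$$

*Proof.* Put $d=v_t-u_t$, so that $\phi'(u_{t+1})=\phi'(u_t)+\alpha_t\beta d$. By (2.2),

$$\langle\phi'(u_{t+1}),u_{t+1}-v_t\rangle=(1-\alpha_t)\left(V_t-\alpha_t\beta\|d\|^2\right)=0.$$

We may therefore replace $u_{t+1}-v_{t+1}$ by $v_t-v_{t+1}$ in the definition of $V_{t+1}$. Since $v_t$ minimizes $\langle\phi'(u_t),\cdot\rangle$ over $X$,

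$$V_{t+1}=\langle\phi'(u_t)+\alpha_t\beta d,\,v_t-v_{t+1}\rangle\le\alpha_t\beta\langle d,v_t-v_{t+1}\rangle\le\alpha_t\beta D_X^2.\tag{2.4}$$

Expanding the quadratic $\phi$, and using first (2.2) and then (2.4), we get

$$\phi(u_t)-\phi(u_{t+1})=\alpha_tV_t-\frac{\alpha_t^2\beta}{2}\|d\|^2\ge\frac{\alpha_tV_t}{2}\ge\frac{V_tV_{t+1}}{2\beta D_X^2}.\qquad\blacksquare$$

To state the theorem, let

$$\Gamma_1:=1,\qquad\Gamma_k:=(1-\gamma_k)\Gamma_{k-1}\quad(k\ge2),\qquad b_k:=\frac{\beta_k\gamma_k}{\Gamma_k}.$$

As in [9], division by $\Gamma_k$ presupposes that $\gamma_k<1$ for $k\ge2$. If some $\eta_k$ is zero, the procedure may not stop, and parts a) and b) then refer to the iterates that are produced.

**Theorem 2.2.** *Suppose that $\gamma_1=1$ and $L\gamma_k\le\beta_k$ for all $k\ge1$.*

*a) If $\{b_k\}$ is nondecreasing, then for every $k\ge1$,*

$$f(y_k)-f^*\le\frac{\beta_k\gamma_k}{2}D_X^2+\Gamma_k\sum_{i=1}^k\frac{\eta_i\gamma_i}{\Gamma_i}.\tag{2.5}$$

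*b) If $\{b_k\}$ is nonincreasing, then for every $k\ge1$,*

$$f(y_k)-f^*\le\frac{\beta_1\Gamma_k}{2}\|x_0-x^*\|^2+\Gamma_k\sum_{i=1}^k\frac{\eta_i\gamma_i}{\Gamma_i}.\tag{2.6}$$

*c) If $\eta_k>0$, then the number of inner iterations in the $k$-th outer iteration is at most*

$$\left\lceil\frac{4\beta_kD_X^2}{\eta_k}\right\rceil.\tag{2.7}$$

*Proof.* We prove a) and b) together. Let $r_k:=\|x_k-x^*\|^2$ and

$$\phi_k(x):=l_f(z_k;x)+\frac{\beta_k}2\|x-x_{k-1}\|^2.$$

Up to an additive constant, $\phi_k$ is the quadratic in the $k$-th call to CndG. Since $y_k-z_k=\gamma_k(x_k-x_{k-1})$ and $L\gamma_k\le\beta_k$, the inequalities (1.3) give

$$f(y_k)\le l_f(z_k;y_k)+\frac{\beta_k\gamma_k}2\|x_k-x_{k-1}\|^2\le(1-\gamma_k)f(y_{k-1})+\gamma_k\phi_k(x_k).\tag{2.8}$$

Expanding $\phi_k$ about $x_k$, and using the stopping test and $l_f(z_k;x^*)\le f^*$, we obtain

$$\phi_k(x_k)=\phi_k(x^*)+\langle\phi_k'(x_k),x_k-x^*\rangle-\frac{\beta_k}2r_k\le f^*+\eta_k+\frac{\beta_k}2(r_{k-1}-r_k).\tag{2.9}$$

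Take $R=D_X^2$ in case a) and $R=0$ in case b). Substituting (2.9) into (2.8) and dividing by $\Gamma_k$ yields

$$E_k:=\frac{f(y_k)-f^*}{\Gamma_k}+\frac{b_k}2(r_k-R)\le\frac{1-\gamma_k}{\Gamma_k}\,[f(y_{k-1})-f^*]+\frac{b_k}2(r_{k-1}-R)+\frac{\eta_k\gamma_k}{\Gamma_k}.$$

For $k=1$, the first two terms on the right add up to $\frac{\beta_1}2(r_0-R)$. For $k\ge2$, they add up to at most $E_{k-1}$, because $(b_k-b_{k-1})(r_{k-1}-R)\le0$ in both cases. Summing and using $r_k\ge0$, we find

$$\frac{f(y_k)-f^*}{\Gamma_k}\le\frac{b_k}2R+\frac{\beta_1}2(r_0-R)+\sum_{i=1}^k\frac{\eta_i\gamma_i}{\Gamma_i}.$$

For $R=D_X^2\ge r_0$ this gives (2.5), and for $R=0$ it gives (2.6).

For part c), consider any call $\mathrm{CndG}(g,u,\beta,\eta)$ with $\eta>0$ that performs at least $m\ge1$ inner iterations, so that $V_1,\dots,V_m>\eta$. Let $h_t:=\phi(u_t)-\min_X\phi$. Convexity of $\phi$ and (2.1) give $0\le h_t\le V_t$. Hence the points

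$$P_t:=\left(\frac{\eta}{V_t},\frac{h_t}{V_t}\right),\qquad t=1,\dots,m,$$

lie in the rectangle $[0,w]\times[0,1]$, where $w:=\max_{t\le m}\eta/V_t<1$. By Lemma 2.1, the slopes $h_t/\eta$ of the rays from the origin through these points strictly decrease. The $m-1$ triangles with vertices $0,P_t,P_{t+1}$ lie between consecutive rays, so their interiors are disjoint. By the same lemma, each has area

$$\frac12\det(P_{t+1},P_t)=\frac{\eta\,(h_t-h_{t+1})}{2V_tV_{t+1}}\ge\frac{\eta}{4\beta D_X^2}.$$

All the triangles lie in the rectangle, whose area is less than one. Thus $m-1<4\beta D_X^2/\eta$, which is (2.7) because $m$ is an integer. $\blacksquare$

The complexity bounds follow by substituting the two parameter choices of [9]. The first does not require $N$ to be known in advance.

**Corollary 2.3.** *Let*

$$\beta_k=\frac{3L}{k+1},\qquad\gamma_k=\frac3{k+2},\qquad\eta_k=\frac{LD_X^2}{k(k+1)}.$$

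*Then $N$ outer iterations use $N$ FO calls and at most $6N^2+7N$ LO calls, and*

$$f(y_N)-f^*\le\frac{15LD_X^2}{2(N+1)(N+2)}.$$

*In particular, for $0<\epsilon\le LD_X^2$, an $\epsilon$-solution is found with $\mathcal O(\sqrt{LD_X^2/\epsilon})$ FO calls and $\mathcal O(LD_X^2/\epsilon)$ LO calls.*

*Proof.* We have $\gamma_1=1$, $L\gamma_k\le\beta_k$, and

$$\Gamma_k=\frac6{k(k+1)(k+2)},\qquad b_k=\frac{3Lk}2,\qquad\frac{\eta_k\gamma_k}{\Gamma_k}=\frac{LD_X^2}2.$$

The error bound is therefore (2.5). By (2.7), the $k$-th outer iteration makes at most $12k+1$ LO calls, and these sum to $6N^2+7N$. For the last claim, take $N=\lceil\sqrt{15LD_X^2/(2\epsilon)}\,\rceil$. $\blacksquare$

The second choice takes advantage of a good starting point.

**Corollary 2.4.** *Fix $N\ge1$ and $D_0>0$ with $D_0\ge\|x_0-x^*\|$, and let*

$$\beta_k=\frac{2L}k,\qquad\gamma_k=\frac2{k+1},\qquad\eta_k=\frac{2LD_0^2}{Nk}.\tag{2.10}$$

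*Then the method uses $N$ FO calls and at most $4N^2D_X^2/D_0^2+2N$ LO calls, and*

$$f(y_N)-f^*\le\frac{6LD_0^2}{N(N+1)}.$$

*In particular, for $0<\epsilon\le LD_0^2$, an $\epsilon$-solution is found with $\mathcal O(D_0\sqrt{L/\epsilon})$ FO calls and $\mathcal O(LD_X^2/\epsilon+D_0\sqrt{L/\epsilon})$ LO calls.*

*Proof.* Again $\gamma_1=1$ and $L\gamma_k\le\beta_k$, while now

$$\Gamma_k=\frac2{k(k+1)},\qquad b_k=2L,\qquad\frac{\eta_k\gamma_k}{\Gamma_k}=\frac{2LD_0^2}N.$$

The error bound follows from (2.6). By (2.7), each outer iteration makes at most $4ND_X^2/D_0^2+2$ LO calls. For the last claim, take $N=\lceil D_0\sqrt{6L/\epsilon}\,\rceil$. $\blacksquare$

**Remark 1.** Write $q=\beta_kD_X^2/\eta_k$. The inner iteration bound in [9] is $\lceil6q\rceil$, and it is also used there as a count of LO calls. Theorem 2.2 covers that reading too: including the call for the final stopping test, the procedure makes at most $\max\{2,\lceil6q\rceil\}$ LO calls. Indeed, if $q\ge1/2$, then $\lceil4q\rceil+1\le\lceil6q\rceil$. If $q<1/2$ and the first test fails, then (2.4) gives $V_2\le\beta_kD_X^2<\eta_k$. The 2 cannot be removed, since for $X=[0,1]$, $u=1$ and $g>\eta$ the first test fails whatever the value of $q$.

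### 2.2. Strongly convex optimization.

Suppose in addition that, for some $\mu\in(0,L]$,

$$f(y)\ge l_f(x;y)+\frac\mu2\|y-x\|^2,\quad\forall x,y\in X.\tag{2.11}$$

In this case Lan and Zhou restart Algorithm 1 at regular intervals.

---

**Algorithm 2** The restarted CGS method of [9]

**Input:** $p_0\in X$ and $\delta_0>0$ with $f(p_0)-f^*\le\delta_0$.

For $s=1,2,\dots$, run Algorithm 1 from $x_0=p_{s-1}$ with the parameters (2.10), where

$$N=\left\lceil2\sqrt{6L/\mu}\,\right\rceil,\qquad D_0^2=\frac{4\delta_02^{-s}}\mu,$$

and call its output $p_s$.

---

**Theorem 2.5.** *Under (2.11), Algorithm 2 satisfies $f(p_s)-f^*\le\delta_02^{-s}$ for all $s\ge0$. For $0<\epsilon<\delta_0$ and $S:=\lceil\log_2(\delta_0/\epsilon)\rceil$, it finds an $\epsilon$-solution with*

$$\mathcal O\left(S\sqrt{L/\mu}\right)\ \text{FO calls}\qquad\text{and}\qquad\mathcal O\left(LD_X^2/\epsilon+S\sqrt{L/\mu}\right)\ \text{LO calls}.$$

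*Proof.* The error bound holds for $s=0$. If it holds for $s-1$, then (2.11) and the optimality of $x^*$ give

$$\|p_{s-1}-x^*\|^2\le\frac2\mu\,[f(p_{s-1})-f^*]\le D_0^2.$$

Corollary 2.4 then yields $f(p_s)-f^*\le6LD_0^2/N^2\le\delta_02^{-s}$. By the same corollary and $2^S\le2\delta_0/\epsilon$, the first $S$ runs make $NS$ FO calls and at most

$$\sum_{s=1}^S\left(\frac{\mu N^2D_X^2\,2^s}{\delta_0}+2N\right)\le\frac{4\mu N^2D_X^2}\epsilon+2NS$$

LO calls. The claim follows from $N\le6\sqrt{L/\mu}$. $\blacksquare$

## 3. Concluding remarks.

The inner iteration bound for CGS follows from inequality (2.3) and a comparison of areas. Convexity bounds the vertical coordinate of $P_t$, and failure of the stopping test bounds the horizontal one. The two-stage proofs use these two facts one after the other, whereas the unit square uses them together.

The proof of Theorem 2.2.c) makes no assumption on the vector $g$. It therefore also gives the inner iteration bounds for the stochastic and saddle point methods in [9, Theorems 3.1 and 4.1], which call the same procedure with a sampled or smoothed gradient. Lemma 2.1 does use the quadratic form of $\phi$ and the exact stepsize (2.2), and we make no claim about the Bregman variant with prescribed stepsizes mentioned in [9, Remark 1].

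## REFERENCES

[1] N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

[2] G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, and S. Pokutta. *Conditional Gradient Methods: From Core Principles to AI Applications.* SIAM, Philadelphia, 2025. See also arXiv:2211.14103.

[3] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4):63:1–63:30, 2010.

[4] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[5] R. M. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. *Mathematical Programming*, 155:199–230, 2016.

[6] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *Proceedings of the 25th ACM Symposium on Computational Geometry*, pages 33–42, 2009.

[7] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, pages 427–435, 2013.

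[8] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[9] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2):1379–1409, 2016.

[10] D. Martínez-Rubio and S. Pokutta. Beyond short steps in Frank-Wolfe algorithms. arXiv:2501.18773, 2025.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer Academic Publishers, 2004.

[12] Y. Ouyang and T. Squires. Universal conditional gradient sliding for convex optimization. arXiv:2103.11026, 2021.

[13] S. Takahashi. Adaptive conditional gradient sliding: Projection-free and line-search-free acceleration. arXiv:2601.20443, 2026.
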